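# Two-Sided Wasserstein Rates for Every Probability Measure on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $n$ samples determine a given distribution in the $p$-order Wasserstein distance $W_p$. For $p=1$ on the real line, the error of the empirical measure is known up to constants for every distribution. For $p>1$, matching finite-sample bounds have required shape or regularity assumptions, even on the line. In this work, we remove these assumptions. We give an explicit formula for $(\mathbb E W_p^p)^{1/p}$, accurate up to an absolute constant, for every $n$, every $p\ge1$, and every probability measure on every metric tree. The formula extends to all convex costs. It rests on a deterministic result: any two measures on a tree admit one coupling that is optimal within a factor $12$ for all convex costs at once, with cost described by an Orlicz-type functional of subtree masses. We further prove that the empirical measure is instance-optimal within a factor $O(p)$, regardless of the tree, and that this order is sharp.

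## 1. Introduction

Learning a distribution in Wasserstein distance is a basic problem of statistical optimal transport (OT). Its worst-case theory is well developed. The error of the empirical measure can be bounded through dimension, moments, or covering numbers (Dudley, 1969; Boissard & Le Gouic, 2014; Fournier & Guillin, 2015; Weed & Bach, 2019), and such bounds are often minimax over large classes (Singh & Póczos, 2018). For an individual distribution, however, they can be wrong by a power of $n$.

The most complete distribution-by-distribution theory is that of Bobkov & Ledoux (2019) on the real line. They determine $\mathbb E W_1(\mu_n,\mu)$ up to absolute constants for every $\mu$ and $n$. For $p>1$, they characterize the measures with rate $n^{-1/2}$ and give two-sided bounds for log-concave measures. This leaves the following problem:

> *For $p>1$, determine the order of $W_p(\mu_n,\mu)$ for an arbitrary measure $\mu$ and every sample size $n$.*

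To our knowledge, it has remained open even on the line. Limit laws are available for regular densities (del Barrio et al., 2005) and for finitely supported measures (Sommerfeld & Munk, 2018), but they are not uniform in $\mu$.

A related question is whether another estimator can do better near a given $\mu$. Feldman et al. (2024) formulate this as instance optimality. For $W_1$, they obtain rates within polylogarithmic factors on the line and on hierarchically separated trees, also under differential privacy.

The case $p=1$ is tractable because $W_1$ on a tree is the $L^1$ norm of the difference of subtree masses (Evans & Matsen, 2012; Le et al., 2019). A similar formula holds for $W_p^p$ on ultrametric spaces (Kloeckner, 2015). In general, though, no norm of $\mu-\nu$ controls $W_p$ when $p>1$ (Niles-Weed & Berthet, 2022). The reason is that mass along a route can act as a relay, replacing one long move by many short ones. On a tree, relays may lie in side branches, and different routes compete for them.

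In this work, we quantify this effect and solve the problem on all metric trees, including the line.

**Contribution.** We prove three main results.

- We give a closed-form functional that determines $W_p$ on a tree within a factor $12$. A single coupling attains this bound for all convex costs.
- We determine the expected transport cost of the empirical measure for every measure, sample size, and convex cost. All constants are absolute.
- We show that the empirical measure is within $O(p)$ of the best estimator that is told the distribution up to a factor $2$. There is no dependence on $n$, or on the depth, degree, or dimension of the tree.

**Organization.** Notation is fixed in §2. The deterministic formula is in §3, the statistical results are in §4, and examples are in §5. We conclude in §6. Appendix A contains the proofs, and Appendix B discusses sharpness.

## 2. Preliminaries

Throughout, $c,C>0$ denote absolute constants whose values may change between occurrences.

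### 2.1. Trees and measures on trees

**Tree.** Let $(\mathbb T,d)$ be a complete separable real tree. That is, any two points are joined by a unique arc $[x,y]$, and this arc is isometric to an interval. Examples are $\mathbb R$ and any finite weighted tree with its edges included as segments.

Fix a root $z_0$. We write $|x|=d(z_0,x)$ for the depth, $x\wedge y$ for the deepest common ancestor, and
$$\Lambda(x)=\{y\in\mathbb T:x\in[z_0,y]\}$$
for the subtree below $x$.

**Length measure.** Let $\mathbb T^\circ=\bigcup_k[z_0,y_k]$ for a dense sequence $(y_k)$. This set contains all strict ancestors of all points, and has countably many points at each depth. The length measure $\omega$ is given by
$$\int g\,d\omega=\int_0^\infty\sum_{x\in\mathbb T^\circ,\ |x|=s}g(x)\,ds .$$
Put $L_x(R)=\{x'\in\mathbb T^\circ\cap\Lambda(x):d(x,x')=R\}$. Shifting the depth variable shows that, for $g\ge0$,
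$$\int\sum_{x'\in L_x(R)}g(x')\,\omega(dx)\le\int g\,d\omega. \tag{1}$$

**Subtree masses.** For a Borel probability measure $\mu$ and $r\ge0$, define
$$m^\mu_x=\mu(\Lambda(x)),\qquad M^\mu_x(r)=\mu\{y\in\Lambda(x):d(x,y)\ge r\},\qquad b^\mu_x(r)=m^\mu_x-M^\mu_x(r).$$
These are the total, far, and near masses below $x$. We omit the superscript when the measure is $\mu$.

Only countably many spheres around $z_0$ have positive mass. Hence, for fixed $R,r\ge0$ and $\omega$-almost every $x$,
$$M_x(R+r)=\sum_{x'\in L_x(R)}M_{x'}(r). \tag{2}$$
The root is a *median* of $\mu$ if $m_x\le1/2$ for all $x\ne z_0$. A median always exists (Appendix B).

### 2.2. Convex transport costs

A *cost* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Write $\Phi_a(t)=\Phi(at)$ and
$$\mathcal T_\Phi(\mu,\nu)=\inf_\pi\int\Phi(d(x,y))\,\pi(dx,dy),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. The cost $t^p$ gives $W_p^p$. A subscript $p$ on a functional refers to this cost.

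Let $\Phi'$ be the right derivative, and let $d\Phi'$ be the measure giving mass $\Phi'(t)$ to $[0,t]$. For $g\ge0$, set
$$\langle g,\Phi\rangle=\int_{[0,\infty)}g(r)\,d\Phi'(r),\qquad\text{so that}\qquad\langle g,\Phi_a\rangle=a\,\langle g(\cdot/a),\Phi\rangle. \tag{3}$$
For $\Phi(t)=t^p$, the pairing equals $p(p-1)\int_0^\infty g(r)r^{p-2}dr$ if $p>1$, and $g(0)$ if $p=1$.

## 3. A Closed Form for Convex Transport on a Tree

Suppose that the $\mu$-mass lying at least $r$ below $x$ exceeds the whole $\nu$-mass of $\Lambda(x)$. Then the excess must travel at least $r$ before it leaves the subtree. The next functional adds up these obstructions.

**Definition 3.1.** For probability measures $\mu,\nu$ on $\mathbb T$, let
$$\mathcal S_\Phi(\mu,\nu)=\iint\Big[\big(M^\mu_x(r)-m^\nu_x\big)_++\big(M^\nu_x(r)-m^\mu_x\big)_+\Big]\,d\Phi'(r)\,\omega(dx).$$

**Theorem 3.2 (One coupling for all costs).** *For any root and any $\mu,\nu$, there is a coupling $\pi^*$ such that, for every cost $\Phi$,*
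$$\int\Phi\big(d(x,y)/12\big)\,\pi^*(dx,dy)\ \le\ \mathcal S_\Phi(\mu,\nu)\ \le\ \mathcal T_\Phi(\mu,\nu).$$
*In particular, $\mathcal S_p^{1/p}\le W_p\le12\,\mathcal S_p^{1/p}$ for every $p\ge1$.*

See §A.1 for the proof.

**Connection with earlier formulas.** On an interval rooted at an endpoint, $\mathcal S_p$ is the classical expression of $W_p^p$ through distribution functions (Dall'Aglio, 1956; see also Bobkov & Ledoux, 2019, §2).

On any tree, we can write $\mathcal S_\Phi=\int\Psi_x(m^\mu_x-m^\nu_x)\,\omega(dx)$ with the convex functions
$$\Psi_x(s)=\big\langle(s-b^\mu_x)_++(-s-b^\nu_x)_+,\ \Phi\big\rangle .$$
Integrals of one fixed convex function of the subtree discrepancy are used in Sobolev transport and its Orlicz generalization (Le et al., 2022; 2024). Here the function varies with $x$ and records the relay mass available there. For power costs, it is a subtree version of the distance to a measure of Chazal et al. (2011).

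**Remark 3.3 (Discrete case).** Suppose that $\mu,\nu$ are supported on the vertices of a finite tree. Consider an edge with parent $u$ and child $v$, and take whichever measure gives $\Lambda(v)$ more mass. Let $\sigma_v$ be its shallowest part in $\Lambda(v)$ of mass $|m^\mu_v-m^\nu_v|$. Then
$$\mathcal S_\Phi(\mu,\nu)=\sum_{(u,v)}\int\big[\Phi(|y|-|u|)-\Phi(|y|-|v|)\big]\,\sigma_v(dy).$$
Thus $\mathcal S_\Phi$ is computed by sorting depths and summing.

## 4. Rates for the Empirical Measure

Let $\mu_n$ be the empirical measure of $n\ge1$ independent samples from $\mu$, and root the tree at a median of $\mu$. Put
$$\delta(s)=\min\{s,\sqrt{s/n}\}.$$
This function is increasing, concave, and subadditive. Define
$$\mathcal G_\Phi(\mu,n)=\iint\delta\big(M_x(r)\big)\exp\Big(-\frac{n\,b_x(r)^2}{m_x}\Big)\,d\Phi'(r)\,\omega(dx),$$
where the integrand is zero if $m_x=0$.

**Theorem 4.1 (Two-sided bound).** *For every tree, measure $\mu$, sample size $n$, and cost $\Phi$,*
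$$\mathcal G_{\Phi_{1/C}}(\mu,n)\ \le\ \mathbb E\,\mathcal T_\Phi(\mu_n,\mu)\ \le\ \mathcal G_{\Phi_C}(\mu,n).$$
*The upper bound holds for any root. In particular, for all $p\ge1$,*
$$C^{-1}\,\mathcal G_p(\mu,n)^{1/p}\le\big(\mathbb E\,W_p^p(\mu_n,\mu)\big)^{1/p}\le C\,\mathcal G_p(\mu,n)^{1/p}.$$

See §A.2 for the proof.

If constants may depend on $p$, a simpler functional suffices, and it also describes $\mathbb E W_p$. With $\Phi(t)=t^p$, let
$$\mathcal H_p(\mu,n)=\iint\big(\delta(m_x)-b_x(r)\big)_+\,d\Phi'(r)\,\omega(dx).$$

**Theorem 4.2 (Expected distance).** *If $\mu$ has a finite $p$-th moment, then*
$$c\,\mathcal H_p(\mu,n)^{1/p}\le\mathbb E\,W_p(\mu_n,\mu)\le\big(\mathbb E\,W_p^p(\mu_n,\mu)\big)^{1/p}\le Cp\,\mathcal H_p(\mu,n)^{1/p}.$$

See §A.3 for the proof.

**Connection with instance optimality.** As in Feldman et al. (2024), we compare with estimators that know the distribution up to a constant factor. Let $\mathcal N(\mu)$ be the set of probability measures $\nu$ with $\mu/2\le\nu\le2\mu$. The local minimax risk is
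$$\mathcal R_p(\mu,n)=\inf_{\hat\nu}\ \sup_{\nu\in\mathcal N(\mu)}\mathbb E_\nu\,W_p(\hat\nu,\nu),$$
where $\hat\nu$ may depend on $\mu$ and on $n$ samples from $\nu$.

**Theorem 4.3 (Instance optimality).** *If $\mu$ has a finite $p$-th moment, then*
$$\frac cp\,\mathcal G_p(\mu,n)^{1/p}\le\mathcal R_p(\mu,n)\le\sup_{\nu\in\mathcal N(\mu)}\big(\mathbb E\,W_p^p(\nu_n,\nu)\big)^{1/p}\le C\,\mathcal G_p(\mu,n)^{1/p}.$$

See §A.4 for the proof. The empirical measure can indeed lose a factor of order $p$, already on the line (Appendix B).

## 5. Examples

**The real line.** Let $F$ be the distribution function of $\mu$, let $F^{-1}$ be its left-continuous inverse, and take $z_0=F^{-1}(1/2)$. For $p>1$, the contribution of the left half-line to $\mathcal G_p$ is
$$p(p-1)\iint_{y<x<z_0}(x-y)^{p-2}\,\delta(F(y))\,e^{-n(F(x)-F(y))^2/F(x)}\,dy\,dx .$$
The right half-line contributes the mirror image. The functional $\mathcal H_p$ reduces to a single integral.

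**Corollary 5.1 (Arbitrary measures on the line).** *Let*
$$\tau(t)=\min\Big\{\frac12,\ t+\frac1{2n}+\sqrt{\frac tn+\frac1{4n^2}}\Big\}.$$
*For every $\mu$ on $\mathbb R$ with a finite $p$-th moment, Theorem 4.2 holds with*
$$\mathcal H_p(\mu,n)=\int_0^{1/2}\Big[\big|F^{-1}(\tau(t))-F^{-1}(t)\big|^p+\big|F^{-1}(1-t)-F^{-1}(1-\tau(t))\big|^p\Big]dt .$$

See §A.5 for the proof. The rate is therefore a modulus of continuity of the quantile function, of the type studied by Ditzian & Totik (1987). Atoms, gaps, and singular parts are all allowed. Averaging Theorem 4.1 over directions also gives two-sided bounds for the expected sliced cost (Rabin et al., 2011) of every measure on $\mathbb R^d$.

**Trees of dimension $D$.** Suppose that $\mathbb T$ is compact and has more than one point. Call $\mu$ *$D$-regular* if every ball of radius $0<r\le\operatorname{diam}\mathbb T$ has mass comparable to $r^D$.

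**Corollary 5.2 (Critical dimension $p+1$).** *If $\mu$ is $D$-regular with $D\ge1$, then for $n\ge2$, with constants depending on $\mu$ and $p$,*
$$\mathbb E\,W_p(\mu_n,\mu)\asymp\begin{cases}n^{-\frac{D+p-1}{2Dp}},&D<p+1,\\ n^{-1/D}(\log n)^{1/p},&D=p+1,\\ n^{-1/D},&D>p+1.\end{cases}$$

See §A.6 for the proof. For $p>1$ and $D<2p$, these rates are polynomially faster than the $n^{-1/(2p)}$ given by covering-number arguments.

## 6. Conclusion

We have determined the expected transport cost of the empirical measure for every distribution on a tree and every convex cost, up to an absolute rescaling of distances. The same functional gives the local minimax risk in $W_p$ within a factor $O(p)$. Both results follow from a formula that treats each subtree separately. Our coupling has no analogue on general graphs, and we do not address $W_p$ for arbitrary measures on $\mathbb R^d$ with $d\ge2$.

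## A. Detailed Proofs

### A.1. Proof for Theorem 3.2

**Step 1: the inequality $\mathcal S_\Phi\le\mathcal T_\Phi$.** Every coupling $\pi$ satisfies
$$\big(M^\mu_x(r)-m^\nu_x\big)_+\le\pi\{(y,w):y\in\Lambda(x),\ d(x,y)\ge r,\ w\notin\Lambda(x)\}.$$
For fixed $(y,w)$, the admissible points $x$ form the arc $(y\wedge w,y]$. Integrating in $r$ gives $\Phi'(d(x,y))$, and then integrating in $x$ gives $\Phi(d(y,y\wedge w))$.

The second term of $\mathcal S_\Phi$ is symmetric. Since $\Phi$ is superadditive,
$$\mathcal S_\Phi\le\int\big[\Phi(d(y,y\wedge w))+\Phi(d(w,y\wedge w))\big]d\pi\le\int\Phi(d(y,w))\,d\pi .$$

**Step 2: a matching for equal masses.** Let $\mu$ and $\nu$ be uniform on $N$ red and $N$ blue points respectively, with repetitions allowed. Consider the finite tree spanned by these points and the root. Its vertices are the points, the root, and the branch points.

We sweep from the leaves to the root. After a vertex $v$ is processed, each point of $\Lambda(v)$ is either *active* or *matched* to a point of the other color in $\Lambda(v)$. Each matched point $y$ has a label $0\le\ell(y)\le d(y,v)$. We maintain three properties.

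1. All active points in $\Lambda(v)$ have the same color.
2. Every matched pair $(y,w)$ satisfies $d(y,w)\le3\ell(y)+3\ell(w)$.
3. If $y,y'\in\Lambda(v)$ have the same color, $y$ is active, and $y'$ is matched, then $d(y,v)\le2d(y',v)$.

To process $v$, combine the states of its children and declare the points located at $v$ active. Match active points of opposite colors arbitrarily until at most one color remains. Give each newly matched point the label $d(\cdot,v)$. Properties 1 and 2 now hold.

Next, while property 3 fails for some $y,y'$, perform a *swap*. Write $A=d(y,v)$ and $A'=d(y',v)<A/2$. Match $y$ to the partner $w$ of $y'$, set $\ell(y)=A$, and make $y'$ active. Property 2 survives, because $\ell(y')\le A'$ gives
$$d(y,w)\le A+A'+3\ell(y')+3\ell(w)\le A+4A'+3\ell(w)\le3A+3\ell(w).$$
Each swap strictly decreases the total distance from the active points to $v$, so the swaps terminate. At the root, all points are matched. The construction does not involve $\Phi$.

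**Step 3: the cost of the matching.** Call the distance from an active point to the current position of its sweep its *age*. Consider the potential
$$P=\sum_{y\text{ matched}}\Phi(\ell(y)/2)+2\sum_{y\text{ active}}\Phi(\mathrm{age}(y)/2).$$
New points have age zero, and matching two active points does not increase $P$. A swap changes $P$ by at most $2\Phi(A'/2)-\Phi(A/2)$, which is nonpositive by convexity. So $P$ increases only while the sweep moves along edges, and at the end
$$\sum_y\Phi(\ell(y)/2)\le\int\sum_{y\text{ active at }x}\Phi'(d(x,y)/2)\,\omega(dx). \tag{4}$$

Let $x$ lie inside the edge above $v$. Property 3 also holds with $x$ in place of $v$. Suppose that the active points are red, so that exactly $Nm^\nu_x$ red points in $\Lambda(x)$ are matched. If some active point is at distance at least $2r$ from $x$, then all these matched red points are at distance at least $r$. Therefore
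$$\#\{y\text{ active at }x:d(x,y)\ge2r\}\le N\big(M^\mu_x(r)-m^\nu_x\big)_+.$$
The blue case is symmetric. Integrating against $d\Phi'(r)\,\omega(dx)$ bounds the right side of (4) by $N\mathcal S_\Phi$.

Finally, property 2 and convexity give, for each matched pair,
$$\Phi(d(y,w)/12)\le\tfrac12\Phi(\ell(y)/2)+\tfrac12\Phi(\ell(w)/2).$$
Summing over pairs proves the theorem for equal masses.

**Step 4: general measures.** Suppose that $\mu^k\to\mu$ and $\nu^k\to\nu$ weakly, that the theorem holds for each pair $(\mu^k,\nu^k)$, and that
$$\limsup_k\mathcal S_\Phi(\mu^k,\nu^k)\le\mathcal S_\Phi(\mu,\nu)\quad\text{for all }\Phi .$$
The corresponding couplings are tight. By lower semicontinuity, any weak limit point proves the theorem for $(\mu,\nu)$. We use this observation twice.

First, let $\mu,\nu$ be supported on a subtree spanned by $z_0$ and finitely many points. Approximate them there by equal-mass measures. The boundary of $\{y\in\Lambda(x):d(x,y)\ge r\}$ lies in the sphere $\{|y|=|x|+r\}$. For each $r$, this sphere is $(\mu+\nu)$-null for almost every $x$. The integrands in Definition 3.1 thus converge almost everywhere. They are bounded and supported on a set of finite measure, so $\mathcal S_\Phi$ converges.

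Second, for arbitrary $\mu,\nu$, let $\mathbb T_k=\bigcup_{j\le k}[z_0,y_j]$, and map each point to its deepest ancestor in $\mathbb T_k$. The image measures converge weakly to $\mu,\nu$. For $x\in\mathbb T_k$, this map preserves $m_x$ and does not increase $M_x(r)$, for either measure. For $x\notin\mathbb T_k$, both quantities become zero. Hence $\mathcal S_\Phi$ does not increase. ∎

### A.2. Proof for Theorem 4.1

For $0\le M\le m$ and $\lambda>0$, define
$$f_\lambda(m,M)=\delta(M)\,e^{-\lambda n(m-M)^2/m},\qquad I_\lambda(r)=\int f_\lambda(m_x,M_x(r))\,\omega(dx),$$
with $f_\lambda(0,0)=0$. The function $I_\lambda(r)$ is nonincreasing in both $\lambda$ and $r$, and $\mathcal G_\Phi=\langle I_1,\Phi\rangle$. Let $Y_s$ denote a $\mathrm{Bin}(n,s)$ variable divided by $n$.

**Lemma A.1.** *Let $0\le M\le m\le1$ with $m>0$. Then*
$$\mathbb E(M-Y_m)_++\mathbb E(Y_M-m)_+\le Cf_{1/4}(m,M).$$
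*If $m\le1/2$, then also*
$$\mathbb P(Y_m\le m-t)\ge c\,e^{-Cnt^2/m}\qquad(0\le t\le m), \tag{5}$$
*and $\mathbb E(M-Y_m)_+\ge cf_C(m,M)$.*

*Proof.* Put $z=(m-M)\sqrt{n/m}$, so that $z^2\le nm$. The Chernoff and Bernstein inequalities bound both $\mathbb P(Y_m<M)$ and $\mathbb P(Y_M>m)$ by $e^{-z^2/2}$.

Consider the first expectation. If $M\ge m/2$, we use
$$(M-Y_m)_+\le\min\{M,|Y_m-m|\}\,\mathbf 1\{Y_m<M\}.$$
Cauchy–Schwarz then gives the bound $\sqrt2\,\delta(M)e^{-z^2/4}$. If $M<m/2$, then $nm\le4z^2$, and the expectation is at most
$$Me^{-z^2/2}\le\delta(M)(1+2z)e^{-z^2/2}\le C\delta(M)e^{-z^2/4}.$$

For the second expectation, Cauchy–Schwarz gives $\sqrt{M/n}\,e^{-z^2/4}$. This suffices when $M\ge1/n$. When $M<1/n$, the exponential Markov inequality gives
$$\mathbb E\big[Y_M\mathbf 1\{Y_M>m\}\big]=M\,\mathbb P\big(1+\mathrm{Bin}(n-1,M)>nm\big)\le Me^{e-nm}\le e^eMe^{-z^2}.$$

To prove (5), set $s=t+2\sqrt{m/n}$, so that $ns^2/m\le2nt^2/m+8$. If $s\ge m$, then
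$$\mathbb P(Y_m=0)\ge e^{-2nm}\ge e^{-2ns^2/m}.$$
If $s<m$, Chebyshev's inequality gives $\mathbb P(Y_{m-s}\le m-t)\ge3/4$. The KL divergence of the law of $Y_{m-s}$ from that of $Y_m$ is at most $2ns^2/m$. By data processing,
$$\tfrac34\log\frac1{\mathbb P(Y_m\le m-t)}\le\frac{2ns^2}m+\log2 .$$
This proves (5).

For the last claim, note that $\mathbb E(M-Y_m)_+\ge\delta(M)\,\mathbb P(Y_m\le M-\delta(M))$. Apply (5) with $t=m-M+\delta(M)$, for which $nt^2/m\le2z^2+2$. ∎

The two bounds in Lemma A.1 have different constants in the exponent, so they do not match pointwise. After integration over the tree, this difference amounts to a rescaling of distances.

**Lemma A.2.** *For every integer $K\ge1$ and every $r\ge0$,*
$$I_\lambda(Kr)\le2K\,I_{\lambda K^2/64}(r).$$
*Consequently, for any $\lambda,\lambda'>0$ and $A\ge1$, there is $a=a(\lambda,\lambda',A)$ such that*
$$A\,\langle I_\lambda,\Phi\rangle\le\langle I_{\lambda'},\Phi_a\rangle\qquad\text{for all }\Phi. \tag{6}$$

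*Proof.* We first prove a splitting inequality. If $m=\sum_im_i$ and $M=\sum_iM_i$ with $0\le M_i\le m_i$, then
$$f_{16\lambda}(m,M)\le2\sum_if_\lambda(m_i,M_i). \tag{7}$$
Discard indices with $m_i=0$, and write $b=m-M$ and $b_i=m_i-M_i$.

If $M\le m/2$, then $b_i^2/m_i\le m\le4b^2/m$ for every $i$, and (7) follows from subadditivity of $\delta$.

If $M>m/2$, call $i$ *good* when $b_i\le4bm_i/m$. Good indices satisfy $b_i^2/m_i\le16b^2/m$. The other indices have $\sum m_i\le m/4$, so the good ones have $\sum M_i\ge M/2$. Thus $\sum_{\text{good}}\delta(M_i)\ge\delta(M)/2$, which proves (7).

Now fix $x$ with $M_x(Kr)>0$, and put $s_j=M_x(jr)$. Some $0\le j<K$ satisfies
$$\sqrt{s_j}-\sqrt{s_{j+1}}\le(\sqrt{s_0}-\sqrt{s_K})/K .$$
Since $(\sqrt m-\sqrt M)^2\le(m-M)^2/m\le4(\sqrt m-\sqrt M)^2$, it follows that
$$f_\lambda(s_0,s_K)\le f_{\lambda K^2/4}(s_j,s_{j+1}).$$
Split $s_j$ and $s_{j+1}$ by (2), and apply (7). For almost every $x$, we obtain
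$$f_\lambda(m_x,M_x(Kr))\le2\sum_{j=0}^{K-1}\ \sum_{x'\in L_x(jr)}f_{\lambda K^2/64}(m_{x'},M_{x'}(r)).$$
Integrating and using (1) proves the first claim.

For (6), choose $K$ with $\lambda K^2/64\ge\lambda'$, and set $a=2AK$. Then $AI_\lambda(r)\le aI_{\lambda'}(r/a)$, and (3) applies. ∎

*Proof of the theorem.* The variables $m_x^{\mu_n}$ and $M_x^{\mu_n}(r)$ have the laws of $Y_{m_x}$ and $Y_{M_x(r)}$. Lemma A.1 therefore gives
$$c\,\langle I_C,\Phi\rangle\le\mathbb E\,\mathcal S_\Phi(\mu,\mu_n)\le C\,\langle I_{1/4},\Phi\rangle .$$
Only the lower bound uses the median. Theorem 3.2 gives $\mathcal S_\Phi\le\mathcal T_\Phi\le\mathcal S_{\Phi_{12}}$. Applying (6) on each side completes the proof. ∎

### A.3. Proof for Theorem 4.2

In this subsection and the following ones, $\Phi(t)=t^p$. For $0<\eta\le1$, let
$$H_\eta(r)=\int\big(\eta\,\delta(m_x)-b_x(r)\big)_+\,\omega(dx),$$
so that $\mathcal H_p=\langle H_1,\Phi\rangle$. The integrand is at most $M_x(r)$, and hence $\langle H_\eta,\Phi\rangle\le\int|y|^p\mu(dy)<\infty$.

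**Lemma A.3 (Hardy-type inequality).** *We have $\mathcal G_p\le4\,(5p/\eta)^p\,\langle H_\eta,\Phi\rangle$.*

*Proof.* For $0\le s\le m_x$, define
$$g_x(s)=\delta(s)\,e^{n\delta(s)-n\delta(m_x)},\qquad J(r)=\int g_x(M_x(r))\,\omega(dx).$$
Note that $J(r)\le\int m_x\,\omega(dx)=\int|y|\,\mu(dy)<\infty$.

For all $s$, we have $\sqrt{ns}-\frac14\le n\delta(s)\le\sqrt{ns}$. With $z=(m-M)\sqrt{n/m}$, this gives
$$n\delta(m)-n\delta(M)\le\tfrac14+z\le\tfrac12+z^2 .$$
Therefore $I_1\le2J$.

The function $g_x$ is increasing and $2$-Lipschitz, since $g_x'(s)\le\delta'(s)(1+n\delta(s))\le2$. Moreover,
$$g_x(s-\eta\delta(s))\le e^{-\eta/2}g_x(s).$$
For $s\le1/n$, this follows from $\delta((1-\eta)s)=(1-\eta)\delta(s)$. For $s>1/n$, it follows from
$$n\delta(s-\eta\delta(s))\le\sqrt{ns-\eta\sqrt{ns}}\le\sqrt{ns}-\eta/2 .$$

By (2) and subadditivity of $\delta$, for almost every $x$,
$$M_x(R+r)\le M_x(R)-\eta\,\delta(M_x(R))+\sum_{x'\in L_x(R)}\big(\eta\,\delta(m_{x'})-b_{x'}(r)\big)_+ .$$
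The properties of $g_x$ and inequality (1) now give
$$J(R+r)\le e^{-\eta/2}J(R)+2H_\eta(r).$$

Let $q=e^{-\eta/(4p)}$, and iterate along the radii $R,qR,q^2R,\dots$ Since $J$ is bounded,
$$J(R)\le2\sum_{j\ge0}e^{-\eta j/2}\,H_\eta\big((1-q)q^jR\big).$$
By (3), $\langle H_\eta(\theta\,\cdot),\Phi\rangle=\theta^{1-p}\langle H_\eta,\Phi\rangle$ for $\theta>0$. Also, $1-q\ge\eta/(5p)$ and $\sum_je^{-\eta j/4}\le5/\eta$. Hence
$$\langle J,\Phi\rangle\le2(1-q)^{1-p}\sum_{j\ge0}e^{-\eta j/4}\,\langle H_\eta,\Phi\rangle\le2(5p/\eta)^p\langle H_\eta,\Phi\rangle. \qquad ∎$$

*Proof of the theorem.* The last inequality follows from Theorem 4.1 and Lemma A.3 with $\eta=1$. The middle one is Jensen's inequality.

For the first, let $E_x$ be the event $\{m_x^{\mu_n}\le m_x-\delta(m_x)\}$. By (5), $\mathbb P(E_x)\ge c$ for $x\ne z_0$. Theorem 3.2 gives
$$W_p^p(\mu_n,\mu)\ge Z:=\int\mathbf 1_{E_x}\,\big\langle(\delta(m_x)-b_x)_+,\Phi\big\rangle\,\omega(dx).$$
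We have $0\le Z\le\mathcal H_p$ and $\mathbb EZ\ge c\mathcal H_p$. To conclude, we use the implication
$$0\le Z\le B<\infty,\quad\mathbb EZ\ge cB\qquad\Longrightarrow\qquad\mathbb EZ^{1/p}\ge cB^{1/p}, \tag{8}$$
which holds because $t^{1/p}\ge t$ on $[0,1]$. ∎

### A.4. Proof for Theorem 4.3

**Upper bounds.** The middle inequality follows by using $\nu_n$ as the estimator. For $\nu\in\mathcal N(\mu)$, we have
$$\delta(M^\nu_x(r))\le2\delta(M_x(r)),\qquad\frac{b^\nu_x(r)^2}{m^\nu_x}\ge\frac{b_x(r)^2}{8m_x}.$$
So, keeping the root at the median of $\mu$, we get $\mathcal G_p(\nu,n)\le2\langle I_{1/8},\Phi\rangle$. Theorem 4.1 and (6) give the last inequality.

**Lower bound.** We construct one prior under which every subtree mass is hard to estimate. The argument is of Assouad type (see Tsybakov, 2009).

*Step 1: the sets to be perturbed.* Let $K=\lfloor\log_2n\rfloor$ and $\gamma=1/30$. For $1\le k\le K$, *layer $k$* consists of the points with $2^{-k-1}<m_x\le2^{-k}$.

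Two points of a layer with disjoint subtrees cannot both lie below a third point of that layer. Hence the layer splits into chains for the ancestor order, and points in different chains have disjoint subtrees. To each chain $P$, associate the set $A=\bigcap_{x\in P}\Lambda(x)$ and the weight $\gamma_A=\gamma\sqrt{2^k/n}$. These sets are disjoint within a layer, and $2^{-k-1}\le\mu(A)\le2^{-k}$.

Call $x$ *light* if $0<m_x\le2^{-K-1}$. To a light point, associate the union $A$ of the subtrees of its light ancestors, including itself, and the weight $\gamma_A=\gamma$. Any two such sets are equal or disjoint, and $0<\mu(A)\le2^{-K-1}<1/n$. We keep one copy of each.

We now have a countable indexed family of sets, and every $x\ne z_0$ with $m_x>0$ is associated with one member. By construction,
$$\gamma_A^2\,\mu(A)\le\frac{\gamma^2}n,\qquad\sum_A\gamma_A\mathbf 1_A\le\gamma\Big(1+\sum_{k=1}^K\sqrt{2^k/n}\Big)\le\frac16 .$$
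For independent uniform signs $\varepsilon=(\varepsilon_A)$, let $\nu_\varepsilon$ be the probability measure proportional to $(1+\sum_A\varepsilon_A\gamma_A\mathbf 1_A)\mu$. Then $\frac57\mu\le\nu_\varepsilon\le\frac75\mu$, so $\nu_\varepsilon\in\mathcal N(\mu)$.

*Step 2: one subtree mass.* Fix $x$, its associated set $A$, and all signs except $\varepsilon_A$. The two remaining measures satisfy
$$\nu_+=(1-\theta)\nu_-+\theta\,\mu(\cdot\mid A),\qquad\tfrac{12}7\gamma_A\mu(A)\le\theta\le\tfrac{12}5\gamma_A\mu(A).$$
Consequently,
$$\chi^2(\nu_+\|\nu_-)\le\frac{7\theta^2}{5\mu(A)}\le\frac1{100n}.$$
By Pinsker's inequality, $\nu_+^{\otimes n}$ and $\nu_-^{\otimes n}$ are within total variation $1/2$.

If $x$ belongs to a layer, then $A\subset\Lambda(x)$ and $\gamma_A\mu(A)\ge\gamma\delta(m_x)/2$. Since $m_x\le1/2$,
$$m_x^{\nu_+}-m_x^{\nu_-}=\theta\,(1-m_x^{\nu_-})\ge\tfrac3{10}\theta\ge\delta(m_x)/120 .$$
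If $x$ is light, then $\Lambda(x)\subset A$ and $\mu(A)\le1/2$, so
$$m_x^{\nu_+}-m_x^{\nu_-}\ge\frac{\theta m_x}{\mu(A)}\Big(1-\tfrac75\mu(A)\Big)\ge\delta(m_x)/120 .$$
By the two-point testing bound, every randomized estimator of $m_x^{\nu_\varepsilon}$ has error at least $\delta(m_x)/240$ with probability at least $1/4$ under the prior.

*Step 3: all subtrees together.* Given the data, draw $\varepsilon'$ from the posterior, conditionally independently of $\varepsilon$. Write $\nu=\nu_\varepsilon$ and $\nu'=\nu_{\varepsilon'}$. For any estimator $\hat\nu$, the pairs $(\hat\nu,\nu)$ and $(\hat\nu,\nu')$ have the same law. The triangle inequality thus gives
$$\mathcal R_p(\mu,n)\ge\tfrac12\,\mathbb E\,W_p(\nu,\nu').$$

Set $\eta=1/480$. Since $m_x^{\nu'}$ is a randomized estimator, Step 2 shows that the event $E_x=\{|m^\nu_x-m^{\nu'}_x|\ge2\eta\delta(m_x)\}$ has probability at least $1/4$. Both $b_x^\nu$ and $b_x^{\nu'}$ are at most $2b_x$. Hence Theorem 3.2 gives
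$$W_p^p(\nu,\nu')\ge\int\mathbf 1_{E_x}\,\big\langle(\eta\,\delta(m_x)-b_x)_+,\Phi\big\rangle\,\omega(dx).$$
By (8) and Lemma A.3,
$$\mathcal R_p(\mu,n)\ge\tfrac18\langle H_\eta,\Phi\rangle^{1/p}\ge\frac cp\,\mathcal G_p(\mu,n)^{1/p}. \qquad ∎$$

### A.5. Proof for Corollary 5.1

For $x<z_0$, we have $m_x=F(x)$ and $M_x(r)=F(x-r)$. So the integrand of $\mathcal H_p$ is the Lebesgue measure of
$$\{t\in(0,1/2):F(x)-\delta(F(x))<t\le F(x-r)\}.$$
Fix $t$. Solving $s-\sqrt{s/n}=t$ shows that the first inequality, together with $x<z_0$, is equivalent to $x<F^{-1}(\tau(t))$. The second inequality is equivalent to $r\le x-F^{-1}(t)$.

Integrating first in $r$ and then in $x$ gives $\big(F^{-1}(\tau(t))-F^{-1}(t)\big)^p$. The half-line $x>z_0$ is symmetric, since the left- and right-continuous inverses of $F$ agree outside a countable set. ∎

### A.6. Proof for Corollary 5.2

In this proof, constants may depend on $\mu$ and $p$. Let $h(x)=\sup_{y\in\Lambda(x)}d(x,y)$.

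For $0<r\le h(x)$, the set defining $b_x(r)$ contains an open ball of radius $r/2$, centered at distance $r/2$ below $x$. Hence $b_x(r)\asymp r^D$ and $m_x\asymp h(x)^D$. For $r>h(x)$, we have $b_x(r)=m_x$. It follows that
$$\mathcal H_p\asymp\int g(h(x))\,\omega(dx),\qquad g(s)=\delta(s^D)^{(D+p-1)/D}.$$

We next estimate $\omega\{h>s\}$. For $s\le\operatorname{diam}\mathbb T$, Fubini's theorem gives
$$\int b_x(s)\,\omega(dx)=\int\min\{s,|y|\}\,\mu(dy)\asymp s .$$
Restricting the left side to $\{h>s\}$ shows that $\omega\{h>s\}\lesssim s^{1-D}$.

By this bound, the set $\{h\le\epsilon s\}$ contributes at most a constant times $\int_{h\le\epsilon s}h^D\,d\omega\lesssim\epsilon s$ to the same integral. For a small fixed $\epsilon$, the remaining part gives $s^D\omega\{h>\epsilon s\}\gtrsim s$. Thus $\omega\{h>s\}\asymp s^{1-D}$ for all small $s$.

Since $g'(s)\asymp g(s)/s$, the layer-cake formula yields
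$$\mathcal H_p\asymp\int_0^1s^{-D}g(s)\,ds\asymp n^{-p/D}+n^{-\frac{D+p-1}{2D}}\int_{n^{-1/D}}^1s^{\frac{p+1-D}2}\,\frac{ds}s .$$
Evaluating the integral and applying Theorem 4.2 gives the three cases. ∎

## B. Further Results and Discussions

**Existence of a median.** Start from any root $o$. The points with $m_x>1/2$ form a chain, since their subtrees cannot be disjoint. This chain is bounded and contains all ancestors of its members. By completeness, its closure is an arc $[o,z_0]$.

Now move the root to $z_0$. The subtree of a point outside the arc is unchanged. The new subtree of a point $x\in[o,z_0)$ is disjoint from the old subtree of any $x'\in(x,z_0)$. In both cases, its mass is at most $1/2$.

**The factor $p$ in Theorem 4.3.** Let $\mu$ be the standard exponential distribution. The upper tail of any $\nu\in\mathcal N(\mu)$ is within a factor $2$ of that of $\mu$, so their quantiles differ by at most $\log2$. The constant estimator $\mu$ therefore gives $\mathcal R_p(\mu,n)\le\log2$.

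On the other hand, comparing both measures with the point mass at zero gives
$$\mathbb E\,W_p(\mu_n,\mu)\ge\Gamma(p+1)^{1/p}-\mathbb E\max_{i\le n}X_i\ge p/e-1-\log n .$$
For $p\ge2e(1+\log n)$, the empirical measure thus loses a factor of order $p$.

**Theorem 3.2 fails on a cycle.** On a circle of circumference $N+\sqrt N$, let $\mu$ be uniform on $\{0,\dots,N-1\}$ and $\nu$ uniform on $\{1,\dots,N\}$. Shifting every point by one shows that $W_p\le1$ for all $p$. Moving a single point across the empty arc shows that $W_1\le N^{-1/2}$.

A coupling whose displacements are all less than $\sqrt N$ cannot use the empty arc, so its mean displacement is at least $1$. Every coupling therefore loses a factor $\sqrt N$, either at $p=1$ or as $p\to\infty$.
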